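\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{claim}[equation]{Claim}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sps}[1]{\Sigma^{#1}\Pi\Sigma}
\newcommand{\ML}{\mathcal{M}}
\newcommand{\BML}{\overline{\mathcal{M}}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reconstruction in the Border Is NP-Hard\\ Beyond Top Fan-in Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the top fan-in at which it becomes intractable to recognize limits of multilinear depth-$3$ circuits. Specifically, we prove the following over $\C$.
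\begin{enumerate}
\item For every $k\ge3$, membership in the border of multilinear $\Sps{k}$ circuits is $\NP$-hard, already in degree $2$. For $k=2$ it can be decided in randomized polynomial time, in every degree.
\item For large constant $k$, it is $\NP$-hard to distinguish polynomials in this border from polynomials that are far from every multilinear circuit of top fan-in $2^{k/5}$. This holds even if each product gate is replaced by a read-once oblivious branching program of width $n^{0.99}$.
\item Unconditionally, for $k\ge 3$, membership is not determined by restrictions to $o(n)$ variables, and defining equations must have degree $\Omega(n)$.
\end{enumerate}
Peleg, Shpilka and Volk \cite{PSV24} reconstruct these circuits from exact evaluations in time $T(k)\cdot\mathrm{poly}(n)$. Our results imply that, unless $\NP\subseteq\mathsf{BPP}$, no efficient proper reconstruction algorithm tolerates even exponentially small adversarial noise once $k\ge3$.
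\end{abstract}

\section{Introduction}

A reconstruction algorithm evaluates an unknown circuit at points of its choice and must then write down an equivalent circuit. It is \emph{proper} if its output belongs to the same class as the unknown circuit. Proper reconstruction is $\NP$-hard for depth-$3$ circuits that compute tensors of unbounded rank \cite{Has90}, so the positive results assume that the top fan-in $k$ is small.

For multilinear depth-$3$ circuits this assumption has been very successful. Following Karnin and Shpilka \cite{KS09}, Bhargava, Saraf and Volkovich \cite{BSV21} gave polynomial time algorithms for every constant $k$. Peleg, Shpilka and Volk \cite{PSV24} corrected an error in those works and obtained running time $T(k)\cdot\mathrm{poly}(n)$. For tensors, Bhargava and Shringi \cite{BS25} improved this to deterministic time $2^{\mathrm{poly}(k)}\cdot\mathrm{poly}(n)$. The first open problem in \cite{PSV24} asks at which top fan-in reconstruction stops being tractable.

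All of these algorithms use exact evaluations. If evaluations have limited precision, then a circuit cannot be told apart from a nearby polynomial, and an algorithm must also cope with \emph{limits} of circuits. These form the \emph{border} of the class. The border is also what algebraic lower bound methods see, since an equation that holds on a class holds on its limits.

For tensors of constant rank, passing to the border is harmless. Draisma and Kuttler \cite{DK14} proved that having border rank at most $k$ is determined by restrictions to a bounded number of modes, and is defined by equations of bounded degree. This gives a randomized polynomial time test for each fixed $k$. The exact algorithms of \cite{PSV24} treat tensors and multilinear circuits almost identically, so one may expect the same for multilinear circuits. We show that all three conclusions fail at top fan-in $3$.

\subsection{Circuit Classes}

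A \emph{multilinear $\Sps{k}$ circuit} is a sum of $k$ gates, each a product of affine forms on pairwise disjoint sets of variables. Thus each gate has its own partition of the variables. (In a tensor decomposition, all gates use the same known partition.) We write $\ML_k$ for the set of $n$-variate polynomials computed by such circuits over $\C$, and $\BML_k$ for its closure. The Euclidean and Zariski closures coincide.

A \emph{read-once oblivious algebraic branching program} (roABP) of width $w$ computes an entry of a product of $w\times w$ matrices, one for each variable, taken in some order. The entries of each matrix are polynomials in its variable. A multilinear product gate is an roABP of width $2$. In a \emph{sum} of roABPs, each summand may use a different order.

We write $f_{xy}$ for the coefficient of the monomial $xy$ in $f$, and put $\|f\|=\max_{x\ne y}|f_{xy}|$. This ignores all other coefficients, which only strengthens our hardness results. Throughout, $\omega=e^{2\pi i/3}$.

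\subsection{Our Results}

Our first theorem locates the threshold.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item For every $k\ge3$ there is $\delta>0$ such that the following is $\NP$-hard. Given a multilinear quadratic form $f$ with bounded coefficients in $\Z[\omega]$, distinguish the case $f\in\BML_k$ from the case that $\|f-C\|\ge\delta$ for all $C\in\ML_k$. For $k\ge4$ the coefficients are integers, and in the first case $f$ is a limit of circuits over $\mathbb{Q}$.
\item There is a randomized polynomial time algorithm that, given black box access to a multilinear polynomial $f$ over a fixed number field, decides whether $f\in\BML_2$. If so, it outputs a multilinear $\Sps{2}$ circuit with a parameter $\eps$ that tends to $f$ as $\eps\to0$.
\end{enumerate}
\end{theorem}

Here polynomial time means polynomial in $n$ and in the bit complexity of the coefficients. The hardness survives an exponential relaxation of the top fan-in, together with much stronger gates.

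\begin{theorem}\label{thm:gap}
For every $\alpha>0$ and every sufficiently large constant $k$, the following is $\NP$-hard. Given a multilinear quadratic form $f$ in $n$ variables with $0/1$ coefficients, distinguish the case $f\in\BML_k$ from the case that $\|f-C\|\ge1/n$ for every sum $C$ of at most $2^{k/5}$ roABPs of width at most $n^{1-\alpha}$.
\end{theorem}

The width is nearly optimal, as every multilinear quadratic has a single roABP of width $n+2$. Both theorems have consequences for ordinary circuits.

\begin{corollary}\label{cor:noise}
Fix $k\ge3$ and $a\ge1$, and assume $\NP\not\subseteq\mathsf{BPP}$. Consider an oracle that evaluates a multilinear $\Sps{k}$ circuit $C$ of polynomial bit complexity on the unit polydisc, with adversarial additive error at most $2^{-n^a}$. No randomized polynomial time algorithm can use such an oracle to find a multilinear $\Sps{k}$ circuit $C'$ with $\|C-C'\|<\delta$. For $k$ and $\alpha$ as in Theorem~\ref{thm:gap}, none can find a sum $C'$ of at most $2^{k/5}$ roABPs of width at most $n^{1-\alpha}$ with $\|C-C'\|<1/n$.
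\end{corollary}

The main step in \cite{PSV24} finds a set of variables, of size depending only on $k$, such that fixing the others preserves the cluster structure of the circuit. In the border, small sets of variables do not even determine the top fan-in.

\begin{theorem}\label{thm:local}
For every $k\ge3$ there is $\kappa>0$ such that, for infinitely many $n$, some $n$-variate multilinear quadratic form $f\notin\BML_k$ has the following properties. Every polynomial obtained from $f$ by fixing all but at most $\kappa n$ variables is in $\BML_k$. Every equation for $\ML_k$ of degree at most $\kappa n/2$ vanishes at $f$.
\end{theorem}

\paragraph*{Related Work}
Without multilinearity and a degree bound, the border of $\Sps{2}$ circuits contains every form, by a theorem of Kumar \cite{Kum20}. Our approximating circuits, like his, expand products of factors $1+\eps\ell$. Dutta, Dwivedi and Saxena \cite{DDS21} simulated the border of small $\Sps{k}$ circuits, for constant $k$, by small branching programs. $\NP$-hardness is known for other closures, such as border completion rank \cite{BIJL18} and orbit closure containment \cite{BILPS21}, and for finding the best order for one roABP \cite{BDGT24}. The distinguishing feature of Theorem~\ref{thm:main} is that the class itself can be recognized and reconstructed in polynomial time.

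Peeters \cite{Pee96} encoded $3$-colorability in rank-$3$ matrix completion. The closest combinatorial precursor of Theorem~\ref{thm:gap} is due to Esperet, Gimbel and King \cite{EGK10}. They showed that covering the line graph of $H$ by equivalence relations takes $\Theta(\log\log\chi(H))$ relations. We prove an analogue for sums with arbitrary weights, cancellations and limits.

\subsection{Proof Technique}

The quadratic part of a product gate is a rank one matrix with some diagonal blocks erased. If all gates are close to constants, their rank one parts can be made to cancel, and only the erased blocks remain. The limit is then a sum of weighted cliques that does not record which gate produced which clique. Overlapping cliques must come from different gates, so finding a circuit amounts to solving a coloring problem.

The difficulty is soundness, since a circuit may use unrelated partitions and unbounded coefficients. We replace each variable by a grid of copies. Ramsey's theorem makes every partition canonical on a subgrid, and a maximum volume argument assigns one vector to each grid, with an error independent of the size of the coefficients (Section~\ref{sec:template}). For $k\ge4$, a coloring can be read from the canonical partitions. For $k=3$, it is encoded in the \emph{scale} of an isotropic vector in $\C^3$ (Section~\ref{sec:hard}).

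For Theorem~\ref{thm:gap} we use shift graphs, and compute the border top fan-in of their quadratic forms up to a constant factor (Section~\ref{sec:gap}). For $k=2$ we describe the border completely (Section~\ref{sec:two}).

\subsection{Open Problems}

We do not determine the threshold for \emph{exact} reconstruction. Our reduction for $k=3$ needs complex numbers, and the real case remains open. Our algorithm for $k=2$ uses exact values of the limit polynomial, and it would be interesting to make it tolerate noise.

\section{Preliminaries}

Logarithms are in base $2$. We use the bilinear form $\ip{g}{g'}=\sum_jg_jg'_j$ on $\C^k$, and call $g$ \emph{isotropic} if $\ip gg=0$. Given partitions $P_1,\dots,P_k$ of the variables, $x\sim_jy$ means that $x$ and $y$ lie in the same block of $P_j$.

\subsection{The Quadratic Part of a Circuit}

\begin{lemma}\label{lem:quad}
If $C\in\ML_k$ and $\|f-C\|<\delta$, then there are partitions $P_1,\dots,P_k$ and vectors $g_x\in\C^k$ such that for all variables $x\neq y$,
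\begin{equation}\label{eq:quad}
\Big|f_{xy}+\sum_{j:\,x\not\sim_jy}g_{xj}g_{yj}\Big|<\delta.
\end{equation}
\end{lemma}
\begin{proof}
After a small perturbation, all affine forms have nonzero constant terms. Write gate $j$ as $w_j\prod_{S\in P_j}(1+\sum_{x\in S}a_{xj}x)$, giving absent variables coefficient zero. Its coefficient at $xy$ is $w_ja_{xj}a_{yj}$ if $x\not\sim_jy$, and zero otherwise. Put $g_{xj}=\sqrt{-w_j}\,a_{xj}$.
\end{proof}

\begin{lemma}\label{lem:build}
Let $P_1,\dots,P_k$ be partitions, let $w_1,\dots,w_k$ be nonzero numbers with sum zero, and let $\gamma_x\in\C$. If $f$ is multilinear of degree at most $2$ and $f_{xy}=\gamma_x\gamma_y\sum_{j:\,x\sim_jy}w_j$ for all $x\ne y$, then $f\in\BML_k$.
\end{lemma}
\begin{proof}
Consider
\[
C_\eps=-\eps^{-2}\sum_{j=1}^kw_j\prod_{S\in P_j}\Big(1+\eps\sum_{x\in S}\gamma_xx\Big).
\]
Since $\sum_jw_j=0$, its constant and linear parts vanish and its quadratic part is that of $f$. All other terms are $O(\eps)$. To obtain an affine part $\beta_0+\sum_x\beta_xx$, multiply the first gate by $1-\eps^2\beta_0/w_1$ and subtract $\eps^2\beta_x/w_1$ from the coefficient of $x$ in its factor in that gate.
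\end{proof}

\subsection{Canonical Partitions and Colorings}

\begin{lemma}\label{lem:ramsey}
For all $r,m$ there is $N$ with the following property. For every partition of $[N]^r$ there are $m$-element sets $T_1,\dots,T_r\subseteq[N]$ and $D\subseteq[r]$ such that two points of $T_1\times\dots\times T_r$ lie in the same block if and only if they agree on $D$.
\end{lemma}
\begin{proof}
The canonical Ramsey theorem of Erd\H{o}s and Rado \cite{ER50} gives $D$ and a set of size $rm$ whose increasing $r$-tuples have this property. Split this set into $r$ consecutive parts.
\end{proof}

We use the local lemma \cite{EL75} in the following form. If each of finitely many events has probability at most $1/(4\Delta)$ and is mutually independent of all but $\Delta\ge1$ others, then with positive probability none occurs. We reduce from two coloring problems.

\begin{theorem}[\cite{GJS76}]\label{thm:gjs}
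Deciding $3$-colorability of graphs of maximum degree $4$ is $\NP$-hard.
\end{theorem}

\begin{theorem}[\cite{WZ20}]\label{thm:wz}
For every $c\ge4$, it is $\NP$-hard to distinguish $\chi(H)\le c$ from $\chi(H)\ge\binom{c}{\lfloor c/2\rfloor}$.
\end{theorem}

\section{From Circuits to Templates}\label{sec:template}

\begin{definition}[Template]
An \emph{$r$-template} consists of finite sets of \emph{types} and \emph{coordinates}. Each type $x$ has a nonempty set $V(x)$ of at most $r$ coordinates, and each coordinate belongs to at most $r$ types. For all types $x,y$ and all $A\subseteq V(x)\cap V(y)$ there is a number $F_{xy}(A)=F_{yx}(A)$, with $F_{xy}(\emptyset)=0$.

Its \emph{$N$-th blow-up} is a multilinear quadratic form in variables $x[t]$, where $x$ is a type and $t\in[N]^{V(x)}$. The product of distinct variables $x[t]$ and $y[t']$ has coefficient $F_{xy}(A)$, where $A$ is the set of common coordinates on which $t$ and $t'$ agree.
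\end{definition}

The next lemma turns an approximate circuit for the blow-up into equations on the template. The number $N$ does not depend on the number of types.

\begin{lemma}\label{lem:template}
For all $k,r$ there is $N$ such that the following holds. Let $f$ be the $N$-th blow-up of an $r$-template, and suppose $\|f-C\|<\delta$ for some $C\in\ML_k$. Put $\eta=2(k+1)\delta$. Then there are vectors $g_x\in\C^k$, sets $D_j(x)\subseteq V(x)$ and equivalence relations $\sim_j$ on types, for $j\in[k]$, such that for all types $x,y$:
\begin{enumerate}
\item[(i)] If $V(x)\cap V(y)\ne\emptyset$ and $x\sim_jy$, then $D_j(x)=D_j(y)$.
\item[(ii)] $\displaystyle\Big|\sum_{j:\ x\not\sim_jy\ \text{or}\ D_j(x)\ne\emptyset}g_{xj}g_{yj}\Big|\le\eta$.
\item[(iii)] For every $A\subseteq V(x)\cap V(y)$, except when $x=y$ and $A=V(x)$,
\[
\Big|F_{xy}(A)-\sum_{j:\ x\sim_jy,\ \emptyset\ne D_j(x)\subseteq A}g_{xj}g_{yj}\Big|\le\eta.
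\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take the partitions and vectors of Lemma~\ref{lem:quad}. Let $m$ be large in terms of $k,r$.

\emph{Canonical partitions.} Split the types into $r^2$ groups, each consisting of types with pairwise disjoint coordinate sets. For each group and each $j$, apply Lemma~\ref{lem:ramsey} to $P_j$ on the grid of every type in the group, shrinking the ranges of the coordinates. Later rounds preserve the conclusions of earlier ones. There are $kr^2$ rounds, so for a suitable $N=N(k,r,m)$ every coordinate retains $m$ values. Identify these values with $\Z_m$. We now have sets $D_j(x)$ such that $x[t]\sim_jx[t']$ if and only if $t$ and $t'$ agree on $D_j(x)$.

\emph{Exceptional points.} For a type $x$ and a nonempty $B\subseteq V(x)$, partition $\Z_m^{V(x)}$ into lines $\{t+i\mathbf 1_B:i\in\Z_m\}$. On each line consider the vectors $(g_{x[t]},1)\in\C^{k+1}$. Among them choose a basis of their span of maximum volume, and remove the corresponding points. Do this $k+1$ times, and call the removed points \emph{exceptional}. There are at most $(k+1)^2$ on each line. By Cramer's rule, the vector of any other point is a combination of each of these $k+1$ disjoint bases, with coefficients of modulus at most $1$. The last coordinate shows that the coefficients sum to $1$.

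\emph{A base point.} Assign independent uniform values $t_v\in\Z_m$ to all coordinates, and write $x[t]$ for the resulting variable of type $x$. For each type, the probability that its point is exceptional for some $B$ is at most $2^r(k+1)^2/m$. For two types with a common coordinate, consider the event that $x[t]\sim_jy[t]$ for some $j$ with $D_j(x)\ne D_j(y)$. It has probability at most $k/m$: if, say, $v\in D_j(x)\setminus D_j(y)$, then varying $t_v$ moves $x[t]$ through $m$ different blocks and leaves the block of $y[t]$ fixed.

Each of these events shares coordinates with a number of others that is bounded in terms of $r$. By the local lemma, some $t$ avoids them all. Put $g_x=g_{x[t]}$, and declare $x\sim_jy$ when $x[t]\sim_jy[t]$. Then (i) holds.

\emph{The equations.} Fix $x,y,A$ as in (iii), and let $J_A=\{j:x\sim_jy,\ D_j(x)\subseteq A\}$. We claim that
\begin{equation}\label{eq:A}
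\Big|F_{xy}(A)+\sum_{j\notin J_A}g_{xj}g_{yj}\Big|\le(k+1)\delta.
\end{equation}
If $A=V(x)$, this follows from \eqref{eq:quad} for $x[t]$ and $y[t]$. Otherwise let $B=V(x)\setminus A$ and $x_i=x[t+i\mathbf 1_B]$. For $i\ne0$, the variables $x_i$ and $y[t]$ are distinct, and their product has coefficient $F_{xy}(A)$.

If $D_j(x)\subseteq A$, all the $x_i$ lie in one block of $P_j$, so $x_i\sim_jy[t]$ exactly when $j\in J_A$. For any other $j$ they lie in distinct blocks, so $x_i\sim_jy[t]$ for at most one $i$. Hence $\{j:x_i\sim_jy[t]\}=J_A$ for all but $k$ values of $i$. One of the $k+1$ bases on this line avoids these values, and no basis contains $i=0$. Write $(g_x,1)$ in this basis, and combine the inequalities \eqref{eq:quad} for the pairs $x_i,y[t]$ with the same coefficients. This gives \eqref{eq:A}.

The case $A=\emptyset$ is (ii). Subtracting it from the general case gives (iii).
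\end{proof}

\section{Hardness for Top Fan-in at Least Three}\label{sec:hard}

We now prove the first part of Theorem~\ref{thm:main}. Let $H$ be a graph of maximum degree $4$ without isolated vertices. We construct a template, and let $f_H$ be its blow-up with the constant $N$ of Lemma~\ref{lem:template}. It has $\Theta(|E(H)|)$ variables. By Theorem~\ref{thm:gjs}, it suffices to prove two statements. \emph{Completeness:} if $H$ is $3$-colorable, then $f_H\in\BML_k$. \emph{Soundness:} if $\|f_H-C\|<\delta$ for some $C\in\ML_k$, then $H$ is $3$-colorable.

\subsection{Top Fan-in $k\ge4$}

Let $e_1,\dots,e_M$ be the edges. The \emph{ordinary} coordinates are the vertices of $H$ and new elements $c_1,\dots,c_M$. The \emph{special} coordinates form disjoint sets $Z_0,\dots,Z_M$, each of size $k-3$. The edge $e_i=uv$ contributes two types, with coordinate sets
\[
\{u,v,c_i\}\cup Z_{i-1}\qquad\text{and}\qquad\{u,v,c_i\}\cup Z_i.
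\]
Give ordinary coordinates weight $k-3$ and special coordinates weight $-3$. Let $F_{xy}(A)$ be the total weight of $A$. This is a $\max(k,8)$-template.

\paragraph*{Completeness}
Extend a $3$-coloring of $H$ by giving $c_i$ the color missing from $e_i$, and coloring each $Z_i$ with $4,\dots,k$. Every type has exactly one coordinate of each color. Put two variables in the same block of $P_j$ if they have the same coordinate of color $j$ and the same value there. Take $w_j=k-3$ for $j\le3$, $w_j=-3$ for $j>3$, and $\gamma_x=1$. The weights sum to zero, so Lemma~\ref{lem:build} applies.

\paragraph*{Soundness}
Apply Lemma~\ref{lem:template} with $\delta=1/(3k+3)$, so that $\eta<1$. For $v\in V(x)$, item (iii) with $y=x$ and $A=\{v\}$ shows that $D_j(x)=\{v\}$ for some $j$. Since $|V(x)|=k$, this index $j=j(x,v)$ is unique.

If also $v\in V(y)$, then (iii) with $A=\{v\}$ forces $x\sim_jy$, and (i) gives $j(y,v)=j(x,v)$. We obtain a coloring of the coordinates in which every type sees all $k$ colors. The two types of $e_i$ force $Z_{i-1}$ and $Z_i$ to use the same set of colors. Hence $H$ is properly colored by the remaining three.

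\subsection{Top Fan-in $k=3$}

Each vertex $v$ contributes three coordinates $v,v',v''$ and a type $z_v$ with these coordinates. Each edge $uv$ contributes two types $x_{uv}$ and $x_{vu}$, both with coordinate set $\{u,v\}$. The \emph{family} of $v$ consists of $z_v$ and all the types $x_{vu}$. Using brackets for indicators, let $F_{xy}(A)$ be the sum of the following contributions:
\begin{itemize}
\item $[v\in A]$, if $x$ and $y$ (possibly equal) both belong to the family of $v$;
\item $\omega[v'\in A]+\omega^2[v''\in A]$, if $x=y=z_v$;
\item $[A=\{u,v\}]$, if $\{x,y\}=\{x_{uv},x_{vu}\}$.
\end{itemize}
This is a $9$-template.

\paragraph*{Completeness}
Let $c$ be a proper coloring by $\Z_3$. Index the gates by $\Z_3$, put $w_j=\omega^j$, and put $\gamma=\omega^{c(v)}$ on all variables of the family of $v$. In $P_{c(v)}$, group the variables of this family by their value at $v$. In $P_{c(v)+1}$ and $P_{c(v)+2}$, group the variables of type $z_v$ by their values at $v'$ and $v''$, respectively. For each edge $uv$, make the pairs $\{x_{uv}[t],x_{vu}[t]\}$ blocks of $P_{-c(u)-c(v)}$. This index is the third color, so the blocks of each partition are disjoint. All other blocks are singletons.

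In Lemma~\ref{lem:build}, these four kinds of blocks contribute coefficients $1$, $\omega$, $\omega^2$ and $1$. Hence $f_H\in\BML_3$.

\paragraph*{Soundness}
Let $\mathcal Z$ be the finite set of vectors $\lambda\in\C^3$ with $\{\lambda_1^2,\lambda_2^2,\lambda_3^2\}=\{1,\omega,\omega^2\}$. They are isotropic, and their entries are sixth roots of unity. For $\lambda\in\mathcal Z$, the bilinear form is nondegenerate on the one-dimensional space $\lambda^\perp/\C\lambda$. Therefore,
\begin{equation}\label{eq:iso}
\text{if $\xi,\xi'\in\lambda^\perp$ and $\ip\xi{\xi'}=0$, then $\xi$ or $\xi'$ is a multiple of $\lambda$.}
\end{equation}

\begin{claim}\label{cl:edge}
If $\eta$ is a small enough absolute constant, then (i)--(iii) imply the following for every edge $uv$. There are $\lambda\in\mathcal Z$ and $\rho\in\{\omega,\omega^2,-1\}$ such that $g_{z_u}$ and $g_{z_v}$ are within distance $1/10$ of $\lambda$ and $\rho\lambda$, respectively.
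\end{claim}

\begin{proof}
We use only the four types $z=z_u$, $z'=z_v$, $x=x_{uv}$ and $y=x_{vu}$, whose template is the same for every edge. Suppose there are counterexamples with $\eta\to0$. Passing to subsequences, we assume that the sets $D_j$ and relations $\sim_j$ are fixed, and that all bounded quantities below converge.

By (iii) for $z,z$ and singletons $A$, the sets $D_j(z)$ are the three singletons of $V(z)$, and $g_z\to\lambda\in\mathcal Z$. Likewise $g_{z'}\to\lambda'\in\mathcal Z$. No $D_j(z)$ is empty, so by (ii) the products of $g_z$ with $g_{z'}$, $g_x$ and $g_y$ tend to zero. Applying \eqref{eq:iso} with $\xi=\xi'=\lambda'$ gives $\lambda'=\rho\lambda$ for some $\rho$. It remains to show that $\rho\in\{\omega,\omega^2,-1\}$.

Let $c$ be the index with $D_c(z)=\{u\}$, so $\lambda_c^2=1$. Item (iii) for $z,x,\{u\}$ gives $z\sim_cx$ and $g_{xc}\to\lambda_c$, and (i) gives $D_c(x)=\{u\}$. Item (iii) for $z,y,\{u\}$ shows that either $z\not\sim_cy$ or $g_{yc}\to0$. In both cases, the index $c$ contributes nothing in the limit to (iii) for $x,y,\{u,v\}$. Thus
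\begin{equation}\label{eq:edge}
\sum_{j\in\Lambda}g_{xj}g_{yj}\to1,\qquad\text{where }\Lambda=\{j\ne c:x\sim_jy,\ D_j(x)\ne\emptyset\}.
\end{equation}
In particular $\Lambda\ne\emptyset$. Call $x$ \emph{regular} if no $D_j(x)$ is empty.

If $x$ is regular, then (ii) gives $\ip{g_x}{g_x}\to0$. The Euclidean norm $|g_x|$ is bounded below, so the limit of $g_x/|g_x|$ is isotropic and orthogonal to $\lambda$. It is therefore a nonzero multiple of $\lambda$. Since $g_{xc}\to\lambda_c\neq0$, we get $g_x\to\lambda$.

If $x$ is irregular, name the other two indices $a,b$ so that $D_a(x)=\emptyset$ and $\Lambda=\{b\}$. Now (ii) gives $g_{xb}^2+g_{xc}^2\to0$. The entry $g_{xa}$ is also bounded, because $\ip{g_z}{g_x}\to0$ and $\lambda_a\ne0$. Hence $g_x\to\xi\in\lambda^\perp$, with $\xi_c=\lambda_c$ and $\xi_b^2=-1$. Such a vector is not a multiple of $\lambda$.

The same analysis applies to $y$ and $\lambda'$, with an index $c'$ in place of $c$. If $x$ and $y$ are both regular, then \eqref{eq:edge} gives $\rho\sum_{j\in\Lambda}\lambda_j^2=1$. The sum is $\omega$, $\omega^2$ or $-1$, and we are done.

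Otherwise we may assume by symmetry that $x$ is irregular. By \eqref{eq:edge}, $g_{yb}^2\to-1$, so $y$ is irregular too. Let $\xi'$ be the limit of $g_y$. By \eqref{eq:iso}, $\ip\xi{\xi'}\ne0$. So the sum in (ii) for $x,y$ must omit the index $a$. This means that $x\sim_ay$ and
\[
\xi_c\xi'_c=-\xi_b\xi'_b=-1.
\]
By (i), $D_a(y)=\emptyset$, so $c'\ne a$. Also $c'\ne b$, since $(\xi'_{c'})^2=1$. Hence $c'=c$, and $\rho=\lambda_c\lambda'_c=\xi_c\xi'_c=-1$.
\end{proof}

Map each vertex $v$ to the point of $\mathcal Z$ nearest to $g_{z_v}$. Distinct points of $\mathcal Z$ are at distance at least $1$, so this is the point given by Claim~\ref{cl:edge} for every edge at $v$. The sixth roots of unity act freely on $\mathcal Z$. Choose a representative $\lambda$ of each orbit, color $\omega^i\lambda$ by $i$, and color $-\omega^i\lambda$ by $i+1$, modulo $3$. Multiplication by $\omega$, $\omega^2$ or $-1$ always changes the color. So $H$ is $3$-colorable, which completes the first part of Theorem~\ref{thm:main}.

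\subsection{Restrictions and Equations}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Take vertices $a_0,\dots,a_m$. For each $i\in[m]$, add a new edge and join both of its ends to $a_{i-1}$ and $a_i$. Finally add the edge $a_0a_m$. This graph $H$ has $5m+1$ edges and maximum degree at most $4$. It is not $3$-colorable, since all the $a_i$ would get the same color. Deleting any edge other than $a_0a_m$ allows some $a_{i-1}$ and $a_i$ to get any two different colors. So $H-e$ is $3$-colorable for every edge $e$.

Let $f=f_H$, which has $n=\Theta(m)$ variables. By soundness, $f\notin\BML_k$. Any set $B$ of at most $5m$ variables avoids both types of some edge $e$. The completeness construction for a coloring of $H-e$ shows that the quadratic coefficients of $f$ on $B$ have the form in Lemma~\ref{lem:build}. Fixing the other variables only adds an affine part, so the restriction is in $\BML_k$.

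Now let $\Phi$ be a polynomial in the coefficients, of degree at most $5m/2$, that vanishes on $\ML_k$. Restrict it to quadratic forms. Since $\BML_k$ is invariant under scaling each variable, we may assume that $\Phi$ is homogeneous for each of these scalings. It then involves only coefficients $f_{xy}$ with $x,y$ in one set $B$ of at most $5m$ variables. Setting the other variables of $f$ to zero does not change $\Phi(f)$, so $\Phi(f)=0$.
\end{proof}

\section{An Exponential Gap}\label{sec:gap}

Let $H$ be a graph on $[\nu]$, with each edge directed toward its larger end. Let $W_\ell$ be the set of directed paths with $\ell$ vertices. The first $\ell$ vertices and the last $\ell$ vertices of a path in $W_{\ell+1}$ are its \emph{prefix} and \emph{suffix}, and we call these two paths \emph{consecutive}. Let $\chi_\ell$ be the least number of colors for $W_\ell$ that gives consecutive paths different colors. Thus $\chi_1=\chi(H)$. The following bounds go back to Harner and Entringer \cite{HE72}.

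\begin{lemma}\label{lem:shift}
We have $\chi_\ell\le2^{\chi_{\ell+1}}$. If $\chi_\ell\le2^s$ for a positive integer $s$, then $\chi_{\ell+1}\le2s$.
\end{lemma}
\begin{proof}
Given a coloring of $W_{\ell+1}$, color $p\in W_\ell$ by the set of colors of paths with suffix $p$. The color of any $q\in W_{\ell+1}$ belongs to the set of its suffix and not to the set of its prefix. Conversely, given a coloring of $W_\ell$ by $s$-bit strings, color $q$ by a position where its prefix and suffix differ, together with the bit of the prefix there.
\end{proof}

Fix constants $\ell\ge3$ and $K$, and put $N=32K^24^K\nu^{5\ell+1}$. A \emph{labeled path} is a directed path with a label from $[N]$ on each vertex. Take one variable for each labeled path with $\ell$ vertices, so that $n\le(\nu N)^\ell$. Define
\[
f=\sum_o\Big(\sum_{x\text{ ends with }o}x\Big)\Big(\sum_{y\text{ starts with }o}y\Big),
\]
where $o$ ranges over labeled paths with $\ell-1$ vertices. Since the orientation is acyclic, $f$ is multilinear with $0/1$ coefficients. It can be constructed in polynomial time.

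\subsection{The Upper Bound}

\begin{lemma}\label{lem:upper}
If $\chi_\ell\le2^s$ for a positive integer $s$, then $f\in\BML_{4s}$.
\end{lemma}
\begin{proof}
Give each variable the $s$-bit color of its path. We sort the monomials of $f$ by the first position in which their two colors differ. For $i\in[s]$ and $b\in\{0,1\}$ let
\[
R_{i,b}=\sum_o\ \sum_{\pi\in\{0,1\}^{i-1}}u_{o,\pi}\,v_{o,\pi}.
\]
Here $u_{o,\pi}$ is the sum of the variables that end with $o$ and whose color starts with $(\pi,b)$. Likewise $v_{o,\pi}$ is the sum of those that start with $o$ and whose color starts with $(\pi,1-b)$. Then $f=\sum_{i,b}R_{i,b}$.

For fixed $i,b$, each variable occurs in exactly one of these linear forms. Hence both products in
\[
\eps^{-2}\prod_{o,\pi}(1+\eps u_{o,\pi})(1+\eps v_{o,\pi})-\eps^{-2}\prod_{o,\pi}(1+\eps u_{o,\pi}+\eps v_{o,\pi})=R_{i,b}+O(\eps)
\]
are multilinear gates.
\end{proof}

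\subsection{The Lower Bound}

\begin{lemma}\label{lem:lower}
Suppose $\|f-C\|<1/n$, where $C$ is a sum of $K$ roABPs of width $w\le n^{1-2/\ell}$. Then $\chi_{\ell+1}\le K(\ell-1)$.
\end{lemma}
\begin{proof}
Put $\beta=1/(4K\nu^{2\ell})$. Cut the order of each roABP into at most $M=\nu^\ell/\beta$ intervals, each of at most $\beta N^\ell$ variables. Call two variables \emph{close} if they share an interval in some order.

Let $L_j$ be the symmetric matrix of quadratic coefficients of the $j$-th roABP, with the entries inside each of its intervals replaced by zero. Across any cut of its order, the coefficient matrix of an roABP has rank at most $w$ \cite{Nis91}. So the rows of $L_j$ in one interval have rank at most $2w$. The matrix $L=\sum_jL_j$ therefore satisfies
\[
\operatorname{rank}L\le2KMw\le8K^2\nu^{4\ell}N^{\ell-2}.
\]
Moreover, $|L_{xy}-f_{xy}|<1/n$ whenever $x$ and $y$ are not close.

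Label the vertices of $H$ independently and uniformly, and let $x_p$ be the resulting variable for $p\in W_\ell$. We show that with positive probability:
\begin{enumerate}
\item[(a)] if $p,p'$ are vertex-disjoint, then $x_p$ and $x_{p'}$ are not close;
\item[(b)] if $p,p'$ are consecutive, then $x_p$ and $x_{p'}$ are close.
\end{enumerate}
In (a) the two variables are independent, so (a) fails with probability at most $\nu^{2\ell}K\beta=1/4$.

Fix consecutive $p,p'$, and let $\theta$ be the probability that their variables are not close. For at least $\theta N^{\ell-1}$ labelings $i$ of their common part, we can choose extensions $x_i$ to $p$ and $y_i$ to $p'$ that are not close. The coefficient of $x_iy_{i'}$ in $f$ is $1$ if $i=i'$, and $0$ otherwise.

Mark every interval of every order ``left'' or ``right'' at random. Keep $i$ if all $K$ intervals of $x_i$ are left and all $K$ intervals of $y_i$ are right. This has probability $4^{-K}$, so some marking keeps at least $4^{-K}\theta N^{\ell-1}$ indices. Among kept indices, no $x_i$ is close to any $y_{i'}$. The corresponding submatrix of $L$ differs from the identity by less than $1/n$ in each entry, so it is invertible. Comparing with the rank of $L$ gives
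\[
\theta\le8K^24^K\nu^{4\ell}/N=1/(4\nu^{\ell+1}).
\]
Thus (b) also fails with probability at most $1/4$.

Fix a labeling satisfying (a) and (b). Assign to each $q\in W_{\ell+1}$ an index $j(q)$ of an order in which its prefix and suffix share an interval. Suppose $q_1,\dots,q_\ell$ is a chain of successive shifts, all with the same index. Then the prefix of $q_1$ and the suffix of $q_\ell$ share an interval. They are vertex-disjoint, contradicting (a). Now color $q$ by $j(q)$ together with the length of the longest such chain ending at $q$. This is a proper coloring with at most $K(\ell-1)$ colors.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:gap} and Corollary~\ref{cor:noise}}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Choose an integer $\ell\ge\max(3,2/\alpha)$, and put $s=\lfloor k/4\rfloor$ and $K=\lfloor2^{k/5}\rfloor$. For large $k$ we have $s\ge3$ and $2^{s-2}>K(\ell-1)$. Define $a_\ell=2^s$ and $a_i=2^{a_{i+1}/2}$ for $i<\ell$. Apply Theorem~\ref{thm:wz} with the constant $c=a_1$.

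If $\chi(H)\le c$, then Lemma~\ref{lem:shift} gives $\chi_i\le a_i$ for all $i\le\ell$. By Lemma~\ref{lem:upper}, $f\in\BML_k$.

If $\chi(H)\ge\binom{c}{c/2}\ge2^{c/2}$, then $\chi_2\ge a_1/4$. Since $\log(a_i/4)=a_{i+1}/2-2\ge a_{i+1}/4$, induction gives $\chi_{i+1}\ge a_i/4$ for all $i\le\ell$. So $\chi_{\ell+1}\ge2^{s-2}>K(\ell-1)$, and Lemma~\ref{lem:lower} rules out every $C$ in the statement.
\end{proof}

\begin{remark}
The reduction transfers any hardness of coloring. If $\chi(H)\le3$, then $\chi_\ell\le3$ and $f\in\BML_8$. So if it is $\NP$-hard to distinguish $\chi(H)\le3$ from $\chi(H)>c$ for every constant $c$, then Theorem~\ref{thm:gap} holds with $k=8$ and any constant in place of $2^{k/5}$. This hypothesis follows from the $d$-to-$1$ conjecture with perfect completeness \cite{GS20}.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Given an instance $f$ from either reduction, run the algorithm for its allotted time and answer its queries using $f$. Accept if it returns $C'$ of the required form with $\|f-C'\|$ below the stated threshold. Quadratic coefficients of $C'$ can be computed in polynomial time, and no negative instance is accepted.

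For a positive instance, take the circuit $C$ of Lemma~\ref{lem:build} or Lemma~\ref{lem:upper} with $\eps=2^{-\lceil n^{a+2}\rceil}$. It has polynomial bit complexity. Its part of degree at most $2$ is exactly $f$, and its other coefficients have total modulus $O_k(\eps n^3)$. So for large $n$ our answers are valid for $C$, and we accept whenever the algorithm succeeds.
\end{proof}

\section{Reconstruction Algorithm for Top Fan-in Two}\label{sec:two}

In this section limits are taken as $\eps\to0$, and a Laurent series is \emph{bounded} if it has no pole. We use a standard fact: every point in the closure of the image of a polynomial map is the limit of the image of a point over $\C((\eps))$ \cite[Section 20.6]{BCS97}. It applies to $\ML_2$, which is a finite union of such images. For two partitions, put $\sigma_{xy}=[x\sim_2y]-[x\sim_1y]$.

\subsection{The Structure of the Border}

\begin{definition}
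A multilinear quadratic form $Q$ is \emph{admissible} if there are two partitions and elements $g_x\in\C((\eps))$ with $Q_{xy}=\lim\sigma_{xy}g_xg_y$ for all $x\ne y$. A \emph{normal form} of $f$ is an expression
\[
f=\ell_1\cdots\ell_d\cdot\Big(q+\sum_{i=1}^d\frac{m_i}{\ell_i}\Big),\qquad d\ge0,
\]
with the following properties.
\begin{enumerate}
\item The $\ell_i$ are nonconstant affine forms with disjoint supports $X_i$. The $m_i$ are affine, and $q$ is the sum of an affine form and an admissible form $Q$.
\item Among $q,m_1,\dots,m_d$, a variable of $X_i$ can occur only in $m_i$, a variable of $Q$ can occur only in $q$, and every other variable occurs in at most two.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:normal}
We have $f\in\BML_2$ if and only if $f\in\ML_2$ or $f$ has a normal form.
\end{lemma}
\begin{proof}
Let $f\in\BML_2\setminus\ML_2$. Write it as the limit of a circuit over $\C((\eps))$, with every factor scaled to have a nonzero limit. The statement is invariant under translations, so we may assume that these limits have nonzero constant terms. Then
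\[
f=\lim(w_1U_1+w_2U_2),\qquad U_j=\prod_{S\in P_j}\Big(1+\sum_{x\in S}a_{xj}x\Big),
\]
with all $a_{xj}$ bounded. The constant term $w_1+w_2$ is bounded. Since $f\notin\ML_2$, the series $w=w_1$ is unbounded. As $w(U_1-U_2)$ is bounded, $U_1$ and $U_2$ have the same limit $\ell_1\cdots\ell_d$. Writing $\ln$ for the formal logarithm, we get, for a constant $c$,
\[
f/(\ell_1\cdots\ell_d)=c+\lim w\ln(U_1/U_2).
\]
The linear and quadratic coefficients of $w(U_1-U_2)$ show that
\begin{equation}\label{eq:bounded}
w(a_{x1}-a_{x2})\quad\text{and}\quad w\,\sigma_{xy}a_{x1}a_{y1}\quad\text{are bounded.}
\end{equation}

Each $\ell_i$ is the limit of one factor $L_{i1}$ of $U_1$ and one factor $L_{i2}$ of $U_2$. Suppose $y$ lies in the block of exactly one of these factors. Applying \eqref{eq:bounded} with any $x\in X_i$ shows that $wa_{y1}$ and $wa_{y2}$ are bounded. Therefore $m_i=\lim w(L_{i1}-L_{i2})$ exists, and $\lim w\ln(L_{i1}/L_{i2})=m_i/\ell_i$.

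The remaining factors of $U_j$ tend to $1$. Let $V_j$ be their product, and put $q=c+\lim w\ln(V_1/V_2)$. Each partial derivative of $\ln(V_1/V_2)$ is an affine form divided by at most two factors that tend to $1$. So all partial derivatives of $q$ are affine, and $\deg q\le2$.

Expand the logarithms to second order. All coefficients $a_{xj}$ in $V_j$ tend to zero. A variable belonging to just one of $V_1,V_2$ has $wa_{xj}$ bounded, so it disappears from the quadratic part. For the other variables, \eqref{eq:bounded} lets us replace $a_{x2}$ by $a_{x1}$. The squares cancel, and the coefficient of $xy$ is $\lim\sigma_{xy}wa_{x1}a_{y1}$. This form is admissible, since $w$ has a square root after replacing $\eps$ by $\eps^2$. The conditions on occurrences hold because each variable lies in one block of each partition.

Conversely, take a normal form, and let $\tau$ be a high power of $\eps$. Using the data for $Q$, put $V_j=\prod_{S\in P_j}(1+\tau\sum_{x\in S}g_xx)$ on the variables of $Q$. Then $V_1/V_2=1+\tau^2(Q+O(\eps))$.

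Start with $U_j=V_j\ell_1\cdots\ell_d$. Insert each term of each $m_i$, and each affine term of $q$, either in $U_1$ with multiplier $\tau^2$ or in $U_2$ with multiplier $-\tau^2$. If a variable occurs in two terms, send them to different products. A term of $m_i$ is added to the factor $\ell_i$. A term of $q$ is added to the factor containing its variable if that variable occurs in $Q$, and to a new factor $1$ otherwise. Both products remain multilinear gates, and
\[
U_1/U_2=1+\tau^2\Big(q+\sum_im_i/\ell_i+O(\eps)\Big).
\]
Hence $\tau^{-2}(U_1-U_2)\to f$.
\end{proof}

\subsection{Recognizing Admissible Forms}

\begin{lemma}\label{lem:adm}
One can decide in polynomial time whether $Q$ is admissible, and find a witness if it is.
\end{lemma}
\begin{proof}
View $Q$ as a weighted graph, and treat each component with an edge separately. If two rows of its matrix are proportional, delete one of the two variables. It can be restored by giving it the blocks of the other and a scaled $g_x$. So assume that $Q$ is connected and has no proportional rows. In a witness, two variables whose $g_x$ have equal order in $\eps$ then cannot share both blocks. Orders sum to zero along edges, which leaves two cases. We try both and verify the result. Write $\gamma_x$ for the leading coefficient of $g_x$.

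\emph{All orders are zero.} Then two variables are adjacent exactly when they share a block. In a triangle, two edges come from the same partition, so the triangle lies in one block. Hence the block containing an edge consists of its ends and their common neighbors. Blocks that meet belong to different partitions. By connectivity, this determines the partitions up to swapping them. It remains to solve $\gamma_x\gamma_y=\sigma_{xy}Q_{xy}$ on the edges. Propagation along a spanning tree reduces this to at most one square root.

\emph{The graph is bipartite, with negative orders on one side $U$ and positive orders on the other.} Two variables of $U$ must have $\sigma_{xx'}=0$, so they share no block. Hence every $y\notin U$ has at most two neighbors. If it has two neighbors $x,x'$, then $\sigma_{xy}=-\sigma_{x'y}$, so
\[
Q_{xy}/\gamma_x+Q_{x'y}/\gamma_{x'}=0.
\]
For both choices of $U$, we solve these equations by propagation. Conversely, a solution gives a witness. Put $g_x=\gamma_x/\eps$ on $U$, let each $y\notin U$ join its neighbors in different partitions, and take $g_y$ to be the appropriate multiple of $\eps$.
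\end{proof}

\subsection{The Reconstruction Algorithm}

We use two known randomized polynomial time procedures: black box factorization \cite{KT90}, and proper reconstruction of polynomials in $\ML_2$ \cite{BSV21,PSV24}. Partial derivatives of a multilinear black box are differences of evaluations.

\begin{proof}[Proof of the second part of Theorem~\ref{thm:main}]
Remove the affine factors of $f$. Their variables are disjoint from those of the quotient, so this preserves membership in $\BML_2$. Run the exact reconstruction algorithm for its allotted time, and check its output by a random evaluation. If this succeeds we are done. Otherwise we may assume $f\notin\ML_2$, and by Lemma~\ref{lem:normal} we must search for a normal form. We test $d=0$ by interpolation and Lemma~\ref{lem:adm}.

Suppose that this fails, but that there is a normal form with $d\ge1$. No $m_i$ is a multiple of $\ell_i$, since $\ell_i\nmid f$. We claim that some $\ell_i$ divides a nonzero polynomial of the form
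\[
\partial_xf\qquad\text{or}\qquad f\,\partial_x\partial_yf-\partial_xf\,\partial_yf.
\]
The second expression is the commutator used by Shpilka and Volkovich \cite{SV10}.
\begin{itemize}
\item If $d\ge3$, take $x\in X_1$ and $y\in X_2$. The commutator equals
\[
-(\ell_1\cdots\ell_d)^2\,\partial_x(m_1/\ell_1)\,\partial_y(m_2/\ell_2),
\]
which is a nonzero multiple of $\ell_3$.
\item If $d=2$, then $q$ is not constant, as otherwise $f=\ell_1(q\ell_2+m_2)+\ell_2m_1\in\ML_2$. A variable $x$ of $q$ is absent from one of the $m_i$, say $m_2$. Then $\partial_xf=\ell_2(\ell_1\partial_xq+\partial_xm_1)\ne0$.
\item If $d=1$, then $Q\ne0$. Otherwise the quadratic part of $f=\ell_1q+m_1$ is a product of two linear forms on disjoint variables. Such a product is admissible, so $f$ would have a normal form with $d=0$. For a variable $x$ of $Q$ we get $\partial_xf=\ell_1\partial_xq\ne0$.
\end{itemize}
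Factoring these $O(n^2)$ polynomials gives polynomially many candidates for one $\ell_i$. For each candidate, solve $\ell_i=0$ for one of its variables and substitute in $f$. For a correct candidate, the result is a nonzero affine form times $\prod_{i'\ne i}\ell_{i'}$. Factoring it and omitting at most one factor gives the remaining $\ell_{i'}$. In each of these polynomials, a required factor is the only affine factor with its support. It is therefore fixed by Galois conjugation up to a scalar, and factoring over the input field finds it.

Given $\ell_1,\dots,\ell_d$, the same substitutions determine each $m_i$ modulo $\ell_i$. Changing $m_i$ by a multiple of $\ell_i$ only changes $q$ by a constant. So we can interpolate the $m_i$ and then $q$, verify the identity at a random point, and check the two defining properties using Lemma~\ref{lem:adm}. We accept if some candidate passes, and output the circuit constructed in Lemma~\ref{lem:normal}, with the removed affine factors restored.
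\end{proof}

\begin{thebibliography}{BILPS21}
\small
\bibitem[BCS97]{BCS97} P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem[BDGT24]{BDGT24} V.~Bhargava, P.~Dutta, S.~Ghosh, and A.~Tengse. The complexity of order-finding for ROABPs. Preprint, 2024.
\bibitem[BIJL18]{BIJL18} M.~Bl\"aser, C.~Ikenmeyer, G.~Jindal, and V.~Lysikov. Generalized matrix completion and algebraic natural proofs. In \emph{STOC}, 2018.
\bibitem[BILPS21]{BILPS21} M.~Bl\"aser, C.~Ikenmeyer, V.~Lysikov, A.~Pandey, and F.-O. Schreyer. On the orbit closure containment problem and slice rank of tensors. In \emph{SODA}, 2021.
\bibitem[BS25]{BS25} V.~Bhargava and D.~Shringi. Faster \& deterministic FPT algorithm for worst-case tensor decomposition. In \emph{ICALP}, 2025.
\bibitem[BSV21]{BSV21} V.~Bhargava, S.~Saraf, and I.~Volkovich. Reconstruction algorithms for low-rank tensors and depth-3 multilinear circuits. In \emph{STOC}, 2021.
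\bibitem[DDS21]{DDS21} P.~Dutta, P.~Dwivedi, and N.~Saxena. Demystifying the border of depth-3 algebraic circuits. In \emph{FOCS}, 2021.
\bibitem[DK14]{DK14} J.~Draisma and J.~Kuttler. Bounded-rank tensors are defined in bounded degree. \emph{Duke Math. J.}, 163, 2014. arXiv:1103.5336.
\bibitem[EGK10]{EGK10} L.~Esperet, J.~Gimbel, and A.~King. Covering line graphs with equivalence relations. \emph{Discrete Appl. Math.}, 158, 2010.
\bibitem[EL75]{EL75} P.~Erd\H{o}s and L.~Lov\'asz. Problems and results on 3-chromatic hypergraphs and some related questions. In \emph{Infinite and Finite Sets}, 1975.
\bibitem[ER50]{ER50} P.~Erd\H{o}s and R.~Rado. A combinatorial theorem. \emph{J. London Math. Soc.}, 25, 1950.
\bibitem[GJS76]{GJS76} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.}, 1, 1976.
\bibitem[GS20]{GS20} V.~Guruswami and S.~Sandeep. $d$-to-1 hardness of coloring 3-colorable graphs with $O(1)$ colors. In \emph{ICALP}, 2020.
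\bibitem[H{\aa}s90]{Has90} J.~H{\aa}stad. Tensor rank is NP-complete. \emph{J. Algorithms}, 11, 1990.
\bibitem[HE72]{HE72} C.~C. Harner and R.~C. Entringer. Arc colorings of digraphs. \emph{J. Combin. Theory Ser. B}, 13, 1972.
\bibitem[KS09]{KS09} Z.~S. Karnin and A.~Shpilka. Reconstruction of generalized depth-3 arithmetic circuits with bounded top fan-in. In \emph{CCC}, 2009.
\bibitem[KT90]{KT90} E.~Kaltofen and B.~M. Trager. Computing with polynomials given by black boxes for their evaluations. \emph{J. Symbolic Comput.}, 9, 1990.
\bibitem[Kum20]{Kum20} M.~Kumar. On the power of border of depth-3 arithmetic circuits. \emph{ACM Trans. Comput. Theory}, 12, 2020. arXiv:1804.03303.
\bibitem[Nis91]{Nis91} N.~Nisan. Lower bounds for non-commutative computation. In \emph{STOC}, 1991.
\bibitem[Pee96]{Pee96} R.~Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. \emph{Combinatorica}, 16, 1996.
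\bibitem[PSV24]{PSV24} S.~Peleg, A.~Shpilka, and B.~L. Volk. Tensor reconstruction beyond constant rank. In \emph{ITCS}, 2024. arXiv:2209.04177.
\bibitem[SV10]{SV10} A.~Shpilka and I.~Volkovich. On the relation between polynomial identity testing and finding variable disjoint factors. In \emph{ICALP}, 2010.
\bibitem[W\v{Z}20]{WZ20} M.~Wrochna and S.~\v{Z}ivn\'y. Improved hardness for $H$-colourings of $G$-colourable graphs. In \emph{SODA}, 2020.
\end{thebibliography}

\end{document}
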